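# Tight Regret and Error Exponents for Bandits with a Fraction of Optimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite-armed bandit with horizon $T$ in which a fraction $p$ of the arms is optimal and every other arm is worse by at least $\Delta$. The bounds of de Heide et al. (2021) leave two gaps: a factor $\log(1/\Delta)$ in the regret, and a factor $\log T$ in the exponent of the probability of recommending a suboptimal arm. We close both. The first factor can be removed: one algorithm, which does not know $\Delta$, attains the minimax regret $\Theta(\log(ep\Delta^2T)/(p\Delta))$ for all $\Delta\ge(pT)^{-1/2}$. The second factor can be removed when $\Delta$ is known, even if $p$ is not. It is necessary when $\Delta$ is unknown, even if $p$ is known. More precisely, error exponents $w_kp\Delta^2T$ at the scales $\Delta\approx2^{-k}$ are simultaneously achievable, up to universal constants, if and only if $\sum_kw_k=O(1)$.

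## 1 INTRODUCTION

**Background.** When a bandit has too many arms to try them all, learning is possible only if good arms are reasonably common. A basic model of this situation assumes that a newly drawn arm is optimal with probability at least $p$, and is otherwise worse by at least $\Delta$ [1]. One expects $1/p$ to play the role that the number of arms plays in a finite bandit.

The difficulty is that $1/p$ draws contain an optimal arm only with constant probability. Failure probability $\delta$ requires about $\log(1/\delta)/p$ draws. An optimal algorithm can then afford only constant confidence for a typical arm. If $\Delta$ is unknown, such tests have to be repeated at many accuracy levels, and their errors accumulate. This paper determines what that costs, for regret minimization and for fixed-budget identification.

**Model and Notations:** An arm $a$ is a distribution on $[0,1]$ with mean $\mu_a$. A reservoir $\nu$ is a distribution over arms. In each of $T$ rounds, the learner samples either an arm drawn earlier or a new arm drawn independently from $\nu$. Given the arms, all samples are independent.

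For $p\in(0,1]$ and $\Delta\in[0,1]$, let $\mathcal B(p,\Delta)$ be the set of reservoirs for which some number $\mu^*$ satisfies
$$\mathbb P_{a\sim\nu}\{\mu_a=\mu^*\}\ge p,\qquad \mathbb P_{a\sim\nu}\{\mu_a=\mu^*\text{ or }\mu_a\le\mu^*-\Delta\}=1.$$
An arm is *optimal* if $\mu_a=\mu^*$, and its *gap* is $\mu^*-\mu_a$. The learner knows $T$ but does not know $\mu^*$.

If $a_t$ is the arm sampled in round $t$ and $\hat a$ is the arm recommended at the end, the regret and the error probability are
$$R_T(\nu):=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{a_t}),\qquad e_T(\nu):=\mathbb P\{\mu_{\hat a}\ne\mu^*\}.$$

The *scale* of $\Delta>0$ is $k(\Delta):=\lceil\log_2(1/\Delta)\rceil$, so that $2^{-k(\Delta)}\le\Delta<2^{1-k(\Delta)}$. A *weight sequence* is a nonnegative sequence $(w_k)_{k\ge0}$ with $\sum_kw_k\le1$. We also define
$$\tilde\Delta:=\max\{\Delta,(pT)^{-1/2}\},\qquad r(T,p,\Delta):=\min\Big\{T,\ \frac{\log(ep\tilde\Delta^2T)}{p\tilde\Delta}\Big\}.$$
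Logarithms without a subscript have base $e$. The constants $c$ and $C$, and those hidden in $O(\cdot)$, are universal.

We study three problems: I-K (Identification, gap Known), I-U (Identification, gap Unknown), and R-U (Regret, gap Unknown).

**Problem 1 (I-K).** Given $\Delta>0$ but not $p$, minimize the worst-case error probability over $\mathcal B(p,\Delta)$.

**Problem 2 (I-U).** Given neither parameter, determine which error probabilities can be guaranteed on all the classes $\mathcal B(p,\Delta)$ at once.

**Problem 3 (R-U).** Given $p$ but not $\Delta$, minimize the worst-case regret over $\mathcal B(p,\Delta)$ for all $\Delta$ at once.

Problem 3 supplies $p$ because adapting to it is impossible in regret minimization [1].

## 2 RELATED WORKS

**Table 1: Previous and new worst-case bounds.** Prefactors of error probabilities are omitted.

| PROBLEM | WORK | UPPER BOUND | LOWER BOUND |
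|---|---|---|---|
| I-K | de Heide et al. [1] | $\exp(-cp\Delta^2T/\log T)$ | $\exp(-Cp\Delta^2T)$ |
| | **This Paper** | $\exp(-cp\Delta^2T)$ | as in [1] |
| I-U | de Heide et al. [1] | $\exp(-cp\Delta^2T/\log T)$ | $\exp(-Cp\Delta^2T)$ |
| | **This Paper** | $\exp(-cw_{k(\Delta)}p\Delta^2T)$ for any chosen weights | $\exp(-Cw_{k(\Delta)}p\Delta^2T)$ for some weights |
| R-U | de Heide et al. [1] | $O\big(\frac{\log T\log(1/\Delta)}{p\Delta}\big)$ | $\Omega\big(\frac{\log T}{p\Delta}\big)$ for large $T$ |
| | **This Paper** | $O(r(T,p,\Delta))$ | $\Omega(r(T,p,\Delta))$ |

The closest work is that of de Heide, Cheshire, Ménard and Carpentier [1]. They run UCB on a subsample of arms for regret, and use a parameter-free elimination scheme for identification. Our results show that their lower bound has the right order for R-U and I-K, and that their upper bound has the right uniform loss for I-U.

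Zhu and Nowak [2] studied gap-free regret with several optimal arms. Ji, Di, Zhao and Gu [3] recently settled its order, which is $\sqrt{NT/A}$ for $N$ arms of which $A\le N/2$ are optimal. Our algorithm attains this known rate together with the gap-dependent one.

Aziz et al. [4] and Ren, Liu and Shroff [5] studied the fixed-confidence search for arms near a top quantile. We use the technique of [5] of estimating a threshold and then searching as if it were known. Gong and Sellke [6] showed that, without a gap assumption, the optimal fixed-budget failure probability is $\exp(-\Theta(T/\log^2T))$. With a gap, we obtain an exponent linear in $T$ without knowing any parameter. Jamieson, Haas and Recht [7] studied unknown parameters for reservoirs with two types of arms, at fixed confidence.

Several of our tools come from other work:

- The analysis of greedy sampling through one good arm whose running mean never falls far is due to Bayati et al. [8].
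- Our elimination rule is the Benjamini–Hochberg procedure [9], which Jamieson and Jain [10] applied in bandits to control false discoveries.
- Chen, Li and Qiao [11] allocate confidence across gap scales according to the instance.
- Lowering the confidence as the accuracy increases is the idea behind MOSS [12].
- Carpentier and Locatelli [13] proved a logarithmic price of adaptation for finite fixed-budget bandits. Lee and Valiant [14] bounded the information about a mixture of coins by the cost spent on each coin. Theorem 1 uses both kinds of argument.

## 3 LOWER BOUND ANALYSIS

The first theorem says that every identification algorithm has to divide its budget among the scales.

**Theorem 1 (Lower bound for I-U).** *For every $T$ and every algorithm there is a weight sequence $w$ such that, for all $p\le1/4$ and $0<\Delta<1/8$,*
$$\sup_{\nu\in\mathcal B(p,\Delta)}e_T(\nu)\ \ge\ \tfrac13\exp\big(-2^{14}\,w_{k(\Delta)}\,p\Delta^2T\big).$$

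*Proof Sketch.* We run the algorithm on a reservoir of fair coins. At each scale, the alternative raises the mean of a fraction $p$ of the coins and lowers the mean of another fraction $p$. We measure the information about each scale by a potential function. Whatever the history of a coin, the normalized increments caused by one more sample sum to a constant over all scales. The weight $w_k$ is the average share of scale $k$. The full proof is in Section A. $\square$

Since $w_k\le1$, Theorem 1 contains the I-K lower bound of [1], up to constants. It also shows that their factor $\log T$ is needed.

**Corollary 2 (Price of an unknown gap).** *Let $T\ge2^{16}$ and $p\le1/4$. For every algorithm, even one that knows $p$, there are $\Delta\in[T^{-1/4},1/16]$ and $\nu\in\mathcal B(p,\Delta)$ with*
$$e_T(\nu)\ge\tfrac13\exp(-Cp\Delta^2T/\log T).$$

*Proof.* Let $J=\lfloor\frac14\log_2T\rfloor$. Some $k\in\{4,\dots,J\}$ has $w_k\le1/(J-3)$. Take $\Delta=2^{-k}$. $\square$

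For regret we use the standard two-reservoir argument, as in [1], and keep track of all three parameters.

**Theorem 3 (Lower bound for R-U).** *Let $p\le1/2$ and $\Delta\le1/4$. Every algorithm, even one that knows $p$ and $\Delta$, has $\sup_{\nu\in\mathcal B(p,\Delta)}R_T(\nu)\ge r(T,p,\Delta)/320$.*

*Proof.* Let $\gamma=\min\{1/4,\tilde\Delta\}\ge\Delta$. Give each arm a hidden label 1, 2 or 3, with probabilities $p$, $p$ and $1-2p$. Rewards are Bernoulli. The three means are $(\frac12,\frac12-\gamma,\frac12-\gamma)$ under $\nu_0$, and $(\frac12,\frac12+\gamma,\frac12-\gamma)$ under $\nu_1$. Both reservoirs belong to $\mathcal B(p,\Delta)$. Let $R$ be the larger of the two regrets, and let $N_j$ count the samples of arms with label $j$.

Under $\nu_0$, labels 2 and 3 are indistinguishable, so
$$\mathbb E_0N_2=\frac p{1-p}\,\mathbb E_0[N_2+N_3]\le\frac{2pR}\gamma.$$
We have $\mathrm{kl}(\frac12-\gamma,\frac12+\gamma)\le16\gamma^2$. By the chain rule, the KL divergence between the two joint laws of labels and history is at most $32p\gamma R$. The Bretagnolle–Huber inequality, $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, gives
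$$2R\ge\frac{T\gamma}2\Big(\mathbb P_0\{N_1<T/2\}+\mathbb P_1\{N_1\ge T/2\}\Big)\ge\frac{T\gamma}4e^{-32p\gamma R}.$$
With $x=p\gamma R$ and $y=p\gamma^2T$, this yields $1+y\le1+8xe^{32x}\le e^{40x}$. Hence $R\ge\log(1+y)/(40p\gamma)$.

If $\gamma=\tilde\Delta$, use $\log(1+y)\ge\frac12\log(ey)$. Otherwise $\gamma=1/4$ and $y=pT/16<1$, and $\log(1+y)\ge y/2$ gives $R\ge T/320$. $\square$

## 4 ALGORITHMS FOR THE I-K PROBLEM

This section introduces two subroutines, TopEstimation and Hold, that all our algorithms use.

**Batches and runs.** For $i\ge0$, let $\sigma_i:=2^{-i}$ and $b_i:=2\cdot4^i$. An *$i$-batch* consists of $b_i$ fresh samples of one arm. A *run at level $i$* on arm $a$ is a sequence of $i$-batches, and $Y_j$ denotes the mean of its first $j$ batches. Define
$$\tau_a(y):=\inf\{j\ge1:Y_j<y\}.$$
Let $\tau_a^\circ(y)$ equal $\tau_a(y)$ when this is finite, and $0$ otherwise. Every call of a subroutine starts new runs.

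**Lemma 4 (Length of a run).** *Consider a run at level $i$.*

*(a) If $y\ge\mu_a+\sigma_i$, then $\mathbb E\tau_a(y)\le2$ and $\mathbb Ee^{\tau_a(y)}\le3$.*

*(b) If $y\le\mu_a-\sigma_i$, then $\mathbb P\{\tau_a(y)<\infty\}\le e^{-1}$ and $\mathbb Ee^{\tau^\circ_a(y)}\le3$.*

*Proof.* By Hoeffding's inequality, $Y_j$ deviates from $\mu_a$ by at least $\sigma_i$ in a given direction with probability at most $e^{-4j}$. So $\mathbb P\{\tau_a(y)>j\}\le e^{-4j}$ in case (a), and $\mathbb P\{\tau_a(y)=j\}\le e^{-4j}$ in case (b). Summing geometric series gives all four bounds. $\square$

**Estimating the top mean.** TopEstimation samples greedily and records how low the leading running mean falls.

> **Algorithm 1** TopEstimation$(S,i,\ell)$
> 1. If $S=\emptyset$, return $-\infty$. Otherwise, start a run at level $i$ on every arm of $S$, with one batch each.
> 2. Let $y$ be the largest current running mean.
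> 3. If $y<\ell$, or if $3|S|$ batches have been used, return the smallest value of $y$ seen so far.
> 4. Give one more batch to an arm whose running mean is $y$, and go to Line 2.

**Lemma 5 (Theoretical performance of TopEstimation).** *TopEstimation uses at most $3|S|$ batches, of which arm $a$ receives at most $\tau_a(\ell)$. If $\ell\le\mu^*$ and $S$ contains at least $m$ optimal arms, its output $\theta$ satisfies $|\theta-\mu^*|\le\sigma_i$ with probability at least $1-2e^{-m}$.*

*Proof.* The first statement follows from Line 3. For the second, we may assume $m\ge1$.

If $\theta<\mu^*-\sigma_i$, then every optimal arm has $\tau_a(\mu^*-\sigma_i)<\infty$. By Lemma 4(b), this has probability at most $e^{-m}$.

If $\theta>\mu^*+\sigma_i$, then all $3|S|$ batches were used, and Line 4 only chose arms with running mean above $\mu^*+\sigma_i$. Hence $\sum_{a\in S}\tau_a(\mu^*+\sigma_i)\ge3|S|$. By Lemma 4(a) and Markov's inequality, this has probability at most $(3e^{-3})^{|S|}\le e^{-m}$. $\square$

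**Searching with a threshold.** The subroutine Hold$(S,i,y)$ takes the arms of $S$ one after another. It performs a run at level $i$ on the current arm until the running mean falls below $y$, and then moves to the next arm. It returns when $S$ is exhausted, which may never happen.

> **Algorithm 2** AL-I-K$(k,B)$
>
> **Input:** a scale $k$ and a budget $B$.
> 1. Set $i\gets k+2$ and $L\gets\lfloor B/(6b_i)\rfloor$. If $L=0$, return a new arm.
> 2. Draw two sets $S$ and $S'$ of $L$ new arms each.
> 3. $\theta\gets$ TopEstimation$(S,i,0)$.
> 4. Execute Hold$(S',i,\theta-2\sigma_i)$ for at most $3L$ batches, and return the arm sampled last.

**Theorem 6 (Theoretical performance of AL-I-K).** *AL-I-K$(k,B)$ takes at most $B$ samples. If $\nu\in\mathcal B(p,\Delta)$ and $k=k(\Delta)$, it returns a suboptimal arm with probability at most $7\exp(-p\Delta^2B/1536)$.*

*Proof.* The algorithm uses at most $6L$ batches. For the error bound we may assume $L\ge1$, since otherwise the bound exceeds one. Let $m$ be the random number of optimal arms in $S$. By Lemma 5,
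$$\mathbb P\{|\theta-\mu^*|>\sigma_i\}\le2\,\mathbb Ee^{-m}\le2\big(1-p(1-e^{-1})\big)^L\le2e^{-pL/2}.$$

Condition on a value of $\theta$ with $|\theta-\mu^*|\le\sigma_i$, and let $y=\theta-2\sigma_i\in[\mu^*-3\sigma_i,\mu^*-\sigma_i]$. Since $\Delta\ge4\sigma_i$, Lemma 4(a) applies to every suboptimal arm, and Lemma 4(b) applies to every optimal arm. Therefore:

- $\sum_{a\in S'}\tau_a^\circ(y)<3L$, except with probability $(3e^{-3})^L\le e^{-L}$.
- Some $a\in S'$ has $\tau_a(y)=\infty$, except with probability $(1-p/2)^L\le e^{-pL/2}$.

When both hold, the last batch goes to the first arm with $\tau_a(y)=\infty$, which is almost surely optimal. The total error probability is at most $4e^{-pL/2}$, and $L\ge\Delta^2B/768-1$. $\square$

**Remark:** By Theorems 1 and 6, the optimal exponent for I-K is $\Theta(p\Delta^2T)$. Not knowing $p$ costs only a constant factor.

## 5 ALGORITHMS FOR THE I-U PROBLEM

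We obtain one candidate for each scale and then choose among the candidates. The choice uses a tournament whose matches get longer in later rounds, as in Feige et al. [15].

In round $j=1,2,\dots$, Knockout$(A,n)$ pairs the remaining arms of $A$, with one bye if their number is odd. It samples each paired arm $jn$ times and keeps the arm of each pair with the larger empirical mean. It stops when one arm is left. At most $4|A|2^{-j}$ arms take part in round $j$, so it uses at most $8n|A|$ samples.

> **Algorithm 3** AL-I-U$(w,T)$
> 1. Round each positive $w_k$ down to a power of two, $w'_k$. Set $W\gets\emptyset$.
> 2. For $g=\lfloor\log_2(T/32)\rfloor$ down to $0$, if $G_g:=\{k:w'_k=2^{-g}\}$ is nonempty:
>    - $A\gets W\cup\{\text{AL-I-K}(k,2^{-g}T/2):k\in G_g\}$;
>    - $W\gets\{\text{Knockout}(A,\lfloor2^{-g}T/32\rfloor)\}$.
> 3. Return the arm in $W$, or a new arm if $W$ is empty.

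**Theorem 7 (Theoretical performance of AL-I-U).** *For every weight sequence $w$, AL-I-U takes at most $T$ samples. For all $p$, all $\Delta>0$ and all $\nu\in\mathcal B(p,\Delta)$,*
$$e_T(\nu)\le10\exp\big(-2^{-13}\,w_{k(\Delta)}\,p\Delta^2T\big).$$

*Proof.* Since $|A|\le2|G_g|$, iteration $g$ takes at most $|G_g|2^{-g}T$ samples. These amounts sum to at most $T$.

Let $k=k(\Delta)$. We may assume that $w'_k=2^{-g}$ for some $g$ and that $x:=2^{-g}\Delta^2T\ge128$, since otherwise the bound exceeds one. Then iteration $g$ is executed. By Theorem 6, the candidate of scale $k$ is optimal except with probability $7e^{-px/3072}$.

Suppose that an optimal arm is present at the start of round $j$ of a tournament with parameter $n$. By Hoeffding's inequality, it loses to a suboptimal arm with probability at most $e^{-jn\Delta^2/2}$. In iteration $g-s$ we have $n\Delta^2/2\ge2^sx/128$. So the probability of losing all optimal arms in iterations $g,\dots,0$ is at most
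$$\sum_{s\ge0}\sum_{j\ge1}e^{-j2^sx/128}\le3e^{-x/128}.$$
Adding the two bounds and using $w'_k\ge w_k/2$ proves the theorem. $\square$

**Remark:** Theorems 1 and 7 characterize the achievable exponents up to universal constants. For example, average the weights $1/((k+1)(k+2))$ with the uniform weights on $0\le k\le\log_2T$. This gives a parameter-free algorithm with
$$e_T(\nu)\le10\exp\Big(-\frac{c\,p\Delta^2T}{\min\{\log(2T),\ \log^2(2/\Delta)\}}\Big).$$
Up to constants, this exponent is never worse than that of [1], and it is linear in $T$ on every fixed reservoir.

## 6 ALGORITHMS FOR THE R-U PROBLEM

Consider eliminating arms from a pool at accuracies $\sigma_0,\sigma_1,\dots$. If stage $i$ wrongly removes an optimal arm with probability $q_i$, we need $\sum_iq_i$ to be small. An arm with gap about $\sigma_i$ then costs about $\log(1/q_i)/\sigma_i$ in regret. No fixed schedule keeps both $\sum_iq_i$ and every $\log(1/q_i)$ bounded.

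We therefore make $q_i$ proportional to the fraction of the pool that stage $i$ removes. These fractions sum to at most one. A stage that removes many arms can use constant confidence. A stage that removes few arms needs higher confidence, but pays for it on few arms.

If $pT\le1$, then $r(T,p,\Delta)=T$ and any algorithm attains it. So assume $pT>1$, and set
$$K:=\lceil\log_4(pT)\rceil,\qquad d_i:=K-i+1\quad(0\le i\le K).$$
A level $k\in\{0,\dots,K\}$ is a *checkpoint* if $d_k\in\{1,2,4,\dots\}$.

The algorithm maintains global estimates $0=\ell_{-1}\le\ell_0\le\dots\le\ell_K$, which are meant to be lower bounds on $\mu^*$. Each is computed once and then reused.

> **Algorithm 4** Screen$(k)$
> 1. Draw a set $S$ of $L:=\lceil48d_k/p\rceil$ new arms.
> 2. For stages $i=0,\dots,k$:
>    - (a) If $\ell_i$ is undefined, set $\ell_i\gets\max\{\ell_{i-1},\ \text{TopEstimation}(S,i,\ell_{i-1})-\sigma_i\}$.
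>    - (b) Give each $a\in S$ one fresh $i$-batch, with mean $x_{a,i}$. Set $u_a\gets\exp\big(-2b_i(\ell_i-x_{a,i})_+^2\big)$.
>    - (c) Set $c_i\gets(d_k/d_i)^2$. Let $j_i$ be the largest integer $j\ge0$ such that at least $j$ arms of $S$ have $u_a\le c_ij/(64L)$.
>    - (d) Remove from $S$ all arms with $u_a\le c_ij_i/(64L)$.
> 3. Return $S$.

> **Algorithm 5** AL-R-U$(p,T)$, interrupted after $T$ samples
> 1. For each checkpoint $k$ in increasing order, call Screen$(k)$ and discard its output.
> 2. For each checkpoint $k$ in decreasing order, call Hold$(\text{Screen}(k),\,k,\,\ell_k-\sigma_k)$.
> 3. Sample an arbitrary arm forever.

Line 1 computes the estimates, using smaller pools for finer levels. Line 2 exploits the finest estimate first. If Hold returns, the algorithm moves to a coarser and more reliable estimate.

In the analysis we let the algorithm continue beyond round $T$. For $h\ge1$, *class $h$* consists of the arms with gap in $(2^{-h},2^{1-h}]$. The next two lemmas are proved in Sections B and C.

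**Lemma 8 (Optimal arms survive Screen).** *Condition on the history before a call of Screen$(k)$. With probability at least $1-2e^{-4d_k}$, the set $S$ contains at least $12d_k$ optimal arms, both initially and after every stage $i$ with $\ell_i\le\mu^*$.*

**Lemma 9 (Cost of suboptimal arms).** *Let $1\le h\le K-2$, let $k\ge h+2$ be a checkpoint, and let $A_h:=\{\ell_{h+2}\ge\mu^*-2^{-h-1}\}$. Let $Q$ be the number of samples of class-$h$ arms taken in one call of Screen$(k)$ and in the call of Hold that follows it, if there is one. Then*
$$\mathbb E[Q\mathbf 1_{A_h}]=O\big(4^h\sqrt{d_kd_h}/p\big).$$

**Theorem 10 (Theoretical performance of AL-R-U).** *For all $\Delta\in[0,1]$ and all $\nu\in\mathcal B(p,\Delta)$, AL-R-U has $R_T(\nu)=O(r(T,p,\Delta))$.*

*Proof Sketch.* By Lemmas 5 and 8, the algorithm fails at accuracy $2^{-h}$ with probability $O(4^{-d_h})$. This adds $O(4^h/p)$ expected samples of class $h$. Outside that event, the bounds of Lemma 9 form a geometric series over the checkpoints. So class $h$ contributes $O(d_h2^h/p)$ to the regret, and the sum over classes is dominated by the smallest gap. The full proof is in Section D. $\square$

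**Remark:** By Theorem 3, AL-R-U is minimax optimal up to a universal constant for all $T$, all $p\le1/2$ and all $\Delta\le1/4$. In particular, its regret is both $O(\log(eT)/(p\Delta))$ and $O(\sqrt{T/p})$. Knowing $\Delta$ would not improve the order.

## 7 FINITE-ARMED ALGORITHMS

Consider $N$ arms, of which at least $A$ are optimal and the others have gap at least $\Delta>0$. As in [5], draw arms uniformly with replacement and treat repeated draws as different arms. This simulates a reservoir in $\mathcal B(A/N,\Delta)$, so Theorems 6 and 10 apply.

**Corollary 11 (Finite-armed performance).** *Given $A$ but not $\Delta$, AL-R-U has regret*
$$O\Big(\min\Big\{\sqrt{\frac{NT}A},\ \frac N{A\Delta}\log\Big(e+\frac{A\Delta^2T}N\Big)\Big\}\Big).$$
*Given $\Delta$ but not $A$, AL-I-K errs with probability at most $7\exp(-A\Delta^2T/(1536N))$.*

**Remark:** For $A=1$, the two regret bounds have the same order as those of MOSS [12]. For $A\le N/2$, the first has the order established in [3]. Our lower bounds are proved for reservoirs only.

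## 8 CONCLUSION

We determined, up to universal constants, the minimax regret and the achievable error exponents of bandits with a fraction of optimal arms. An unknown gap costs only a constant factor in regret. In identification, it forces the learner to divide its budget among the possible scales, while an unknown fraction costs only a constant factor. We have not optimized the constants, and our lower bounds do not cover fractions $p$ close to one.

## References

[1] R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021. arXiv:2103.12452.

[2] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

[3] K. Ji, Q. Di, Q. Zhao and Q. Gu. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.

[4] M. Aziz, J. Anderton, E. Kaufmann and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. *ALT*, 2018.

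[5] W. Ren, J. Liu and N. B. Shroff. Exploring $k$ out of top $\rho$ fraction of arms in stochastic bandits. *AISTATS*, 2019.

[6] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

[7] K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.

[8] M. Bayati, N. Hamidi, R. Johari and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020.

[9] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*, 1995.

[10] K. Jamieson and L. Jain. A bandit approach to sequential experimental design with false discovery control. *NeurIPS*, 2018.

[11] L. Chen, J. Li and M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

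[12] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[13] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[14] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[15] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

# Supplementary Materials

## A PROOF OF THEOREM 1

We may assume that $T+1$ arms are drawn in advance, that the algorithm takes exactly $T$ samples, and that it recommends one of these arms. All rewards are Bernoulli, and we encode them as signs $\xi\in\{-1,1\}$. Let $\mathbb E_0$ denote expectation when every arm is fair.

For $k\ge4$, let $\theta_k:=2^{3-k}\le1/2$. For an arm with $n$ samples whose signs sum to $s$, define
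$$\Lambda_k(n,s):=\frac{\cosh(\theta_ks)}{\cosh^n\theta_k},\qquad f_k(n,s):=\tanh^2(\theta_ks)\,\min\{\Lambda_k(n,s),\ 1/\Lambda_k(n,s)\}.$$

**Claim 1.** *For all $n$ and $s$, $\sum_{k\ge4}f_k(n,s)\le10$.*

*Proof.* All terms vanish if $s=0$. Otherwise, let $x_k=\theta_k|s|$ and $z_k=\theta_kn/|s|$. Both sequences halve when $k$ increases by one.

The terms with $x_k\le2$ are at most $x_k^2$, so they sum to at most $16/3$.

Now let $x_k>2$. Then $\log\cosh x_k\in[x_k/2,x_k]$. Since $\log\cosh\theta\in[\theta^2/3,\theta^2/2]$ for $0\le\theta\le1$, we also have $n\log\cosh\theta_k\in[x_kz_k/3,x_kz_k/2]$. There are three cases.

- If $z_k\le1/2$, then $\log\Lambda_k\ge x_k/4$.
- If $z_k\ge4$, then $\log\Lambda_k\le-x_k/3$.
- At most three indices have $1/2<z_k<4$, and each contributes at most $1$.

In the first two cases $f_k\le e^{-x_k/4}$, so those terms sum to at most $\sum_{j\ge0}e^{-2^j/2}<1.2$. The total is less than $10$. $\square$

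Let $(n_t,s_t)$ be the state of the arm sampled in round $t$, just before that sample. Define
$$w_k:=\frac1{10T}\,\mathbb E_0\sum_{t=1}^Tf_k(n_t,s_t)\quad(k\ge4),$$
and $w_k:=0$ for $k<4$. By Claim 1, this is a weight sequence. It depends only on the algorithm and on $T$.

Fix $p\le1/4$ and $\Delta<1/8$. Let $k=k(\Delta)\ge4$ and $\theta=\theta_k\le8\Delta$. Let $\nu$ be the reservoir in which $\mathbb E\xi$ equals $\tanh\theta$, $-\tanh\theta$ or $0$, with probabilities $p$, $p$ and $1-2p$. Its smallest positive gap is $\frac12\tanh\theta\ge\theta/4>\Delta$, so $\nu\in\mathcal B(p,\Delta)$.

Let $\Lambda^a$ be the value of $\Lambda_k$ at the final state of arm $a$. Since $1\pm\xi\tanh\theta=e^{\pm\theta\xi}/\cosh\theta$, the likelihood ratio of the history under $\nu$, relative to fair arms, is $\prod_aM_a$, where
$$M_a:=1-2p+2p\Lambda^a.$$
A further sample $\xi$ of an arm in state $(n,s)$ multiplies $\Lambda_k$ by $1+\beta\xi$, where $\beta=\tanh\theta\,\tanh(\theta s)$. So $\Lambda_k$ is a martingale when the arms are fair, and $\mathbb E_0M_a=1$.

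Let $\psi(x):=x-1-\log x\ge0$, and define
$$D:=\mathbb E_0\sum_a\psi(M_a)=-\mathbb E_0\sum_a\log M_a.$$

**Claim 2.** $e_T(\nu)\ge\frac13e^{-2D}$.

*Proof.* The algorithm errs whenever $\hat a$ is a fair arm. Summing over the types of the other arms and applying Jensen's inequality,
$$e_T(\nu)\ge(1-2p)\,\mathbb E_0\prod_{a\ne\hat a}M_a\ge\tfrac12\exp\big(-D-\mathbb E_0\log M_{\hat a}\big).$$
The inequality $2\psi(x/2)\ge0$ can be rewritten as $\log x\le\psi(x)+\log(4/e)$. As $\psi\ge0$, it follows that $\mathbb E_0\log M_{\hat a}\le D+\log(4/e)$. Finally, $e/8>1/3$. $\square$

**Claim 3.** $D\le\frac{320}3\,w_k\,p\,\theta^2T$.

*Proof.* Let
$$\chi(\Lambda):=\frac{(\Lambda-1)^2}{\Lambda+1}=\Lambda-3+\frac4{1+\Lambda}.$$
We have $\psi(x)\le(x-1)^2/x$. Also, $M_a\ge2p(1+\Lambda^a)$ because $p\le1/4$. Hence $\psi(M_a)\le2p\,\chi(\Lambda^a)$.

Every arm starts with $\chi(1)=0$. When an arm in state $(n,s)$ is sampled, $\Lambda=\Lambda_k(n,s)$ becomes $\Lambda(1\pm\beta)$ with equal probabilities, and $|\beta|\le1/2$. The expected increase of $\chi$ is therefore
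$$\frac{4\Lambda^2\beta^2}{(1+\Lambda)\big((1+\Lambda)^2-\Lambda^2\beta^2\big)}\le\frac{16}3\cdot\frac{\Lambda^2\beta^2}{(1+\Lambda)^3}\le\frac{16}3\,\theta^2f_k(n,s).$$
Summing over the $T$ rounds gives $\mathbb E_0\sum_a\chi(\Lambda^a)\le\frac{160}3\theta^2Tw_k$. $\square$

Since $\theta\le8\Delta$, Claim 3 gives $2D\le2^{14}w_kp\Delta^2T$. The theorem now follows from Claim 2. $\square$

## B PROOF OF LEMMA 8

Write $d=d_k$ and $m=24d$. The number of optimal arms drawn in Line 1 is binomial with mean at least $2m$. By the Chernoff bound, it is less than $m$ with probability at most $e^{-m/4}=e^{-6d}$. Condition on the drawn arms, suppose that at least $m$ are optimal, and let $G$ be the first $m$ of those.

Generate in advance the batch means $x_{a,i}$ of Line 2(b), for all $a\in G$ and all $i\le k$. Define
$$v_{a,i}:=\exp\big(-2b_i(\mu^*-x_{a,i})_+^2\big).$$
These variables are independent, and Hoeffding's inequality gives $\mathbb P\{v_{a,i}\le t\}\le t$. Let $Z_i$ be the largest $z\in\{0,\dots,m\}$ such that at least $z$ arms of $G$ have $v_{a,i}\le c_iz/(16m)$.

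Consider a stage $i$ with $\ell_i\le\mu^*$, and let $V_i$ be the number of arms of $G$ that it removes. We claim that
$$V_i\le\frac{mj_i}{4L}+Z_i.\tag{1}$$
Indeed, suppose that $V_i>mj_i/(4L)$. Each of the $V_i$ removed arms satisfies
$$v_{a,i}\le u_a\le\frac{c_ij_i}{64L}\le\frac{c_iV_i}{16m},$$
so $V_i\le Z_i$. This proves (1).

Stage $i$ removes at least $j_i$ arms, so $\sum_ij_i\le L$. The estimates $\ell_i$ are nondecreasing, so the stages with $\ell_i\le\mu^*$ form an initial segment. By (1), together they remove at most $m/4+\sum_{i\le k}Z_i$ arms of $G$.

It remains to bound this sum. For $z\ge1$, a union bound gives
$$\mathbb P\{Z_i=z\}\le\binom mz\Big(\frac{c_iz}{16m}\Big)^z\le\Big(\frac{ec_i}{16}\Big)^z.$$
Since $e^2/16<1/2$ and $c_i\le1$,
$$\mathbb Ee^{Z_i}\le1+\sum_{z\ge1}(c_i/2)^z\le1+c_i.$$
The $Z_i$ are independent, and $\sum_{i\le k}c_i\le d^2\sum_{j\ge d}j^{-2}\le2d$. Hence
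$$\mathbb P\Big\{\sum_{i\le k}Z_i\ge m/4\Big\}\le e^{2d-m/4}=e^{-4d}.$$
So, except with probability $e^{-6d}+e^{-4d}\le2e^{-4d}$, at least $m/2=12d$ arms of $G$ survive all these stages. $\square$

## C PROOF OF LEMMA 9

Let $N_i$ be the number of class-$h$ arms in $S$ at the start of stage $i$, and let $N_{k+1}$ be their number in the output. All counts are zero if the call is never made. On $A_h$, every class-$h$ arm $a$ satisfies
$$\ell_i\ge\mu_a+2^{-h-1}\qquad\text{for all }i\ge h+2.\tag{2}$$
The event $A_h$ is determined before Line 2(b) of stage $h+2$. So we may condition on it when analyzing the samples from that point on.

**Number of survivors.** Fix $h+2\le i\le k$, and let
$$\eta_i:=\exp(-2b_i4^{-h-2})=\exp(-4^{i-h-1}).$$
By (2), a class-$h$ arm can have $u_a>\eta_i$ only if $x_{a,i}>\mu_a+2^{-h-2}$. By Hoeffding's inequality, this has conditional probability at most $\eta_i$.

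Let $v$ be the number of arms of $S$ with $u_a\le\eta_i$. If $\eta_i\le c_iv/(64L)$, then $j_i\ge v$, and all these arms are removed. Otherwise $v<64L\eta_i/c_i$. In both cases at most $64L\eta_i/c_i$ of them survive. Since $(d_k/d_h)^2\le c_i\le1$,
$$\mathbb E[N_{i+1}\mathbf 1_{A_h}]\le L\min\Big\{1,\ 65\,\eta_i\frac{d_h^2}{d_k^2}\Big\}\le3L\,\eta_i^{1/4}\sqrt{\frac{d_h}{d_k}}.\tag{3}$$
The last step uses $\min\{1,x\}\le x^{1/4}$.

**Number of samples.** Every stage uses at most $4L$ batches, so the stages $i\le h+2$ take $O(L4^h)$ samples in total.

In a stage $i\ge h+3$, (2) gives $\ell_{i-1}\ge\mu_a+\sigma_i$ for every class-$h$ arm. By Lemmas 4(a) and 5, such an arm receives at most two batches in expectation in Line 2(a). It receives one more in Line 2(b).

In Hold, (2) and $k\ge h+2$ give $\ell_k-\sigma_k\ge\mu_a+\sigma_k$. By Lemma 4(a), each remaining class-$h$ arm receives at most two $k$-batches in expectation.

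Combining these bounds with (3),
$$\mathbb E[Q\mathbf 1_{A_h}]\le O(L4^h)+\sum_{i=h+2}^k3b_{i+1}\,\mathbb E[N_{i+1}\mathbf 1_{A_h}]=O\Big(L4^h\sqrt{d_h/d_k}\Big),$$
because $\sum_{j\ge2}4^j\exp(-4^{j-2})$ is finite and $d_k\le d_h$. The lemma follows from $L\le49d_k/p$. $\square$

## D PROOF OF THEOREM 10

Recall that $pT\le4^K<4pT$. Call level $i$ *accurate* if $\mu^*-2\sigma_i\le\ell_i\le\mu^*$. Let $\kappa$ be the first level that is not accurate, with $\kappa=K+1$ if there is none.

Let $i^+$ be the smallest checkpoint that is at least $i$. Then $d_{i^+}\le d_i<2d_{i^+}$. The estimate $\ell_i$ is computed during the call of Screen$(i^+)$ in Line 1 of AL-R-U.

For a checkpoint $k$, let $E_k$ be the event that $\kappa>k$ and that some call of Hold at a checkpoint $k'\ge k$ never returns.

**Claim 4.** $\mathbb P(E_k^c)\le3e^{-3d_k}$.

*Proof.* Fix a level $i$ and let $d=d_{i^+}$. If $\kappa\ge i$, then $\ell_{i-1}\le\mu^*$. By Lemma 8, the probability that $\kappa\ge i$ and that $S$ has fewer than $12d$ optimal arms when $\ell_i$ is computed is at most $2e^{-4d}$.

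Suppose instead that $\kappa\ge i$ and that $S$ has at least $12d$ optimal arms at that time. By Lemma 5, the output of TopEstimation is within $\sigma_i$ of $\mu^*$, except with conditional probability $2e^{-12d}$. When it is, level $i$ is accurate. Hence $\mathbb P\{\kappa=i\}\le4e^{-4d}$.

At most $d$ levels $i$ have $d_{i^+}=d$. Therefore
$$\mathbb P\{\kappa\le k\}\le\sum_{d\ge d_k}4d\,e^{-4d}\le2e^{-3d_k}.$$

Now suppose that $\kappa>k$ and that Line 2 reaches checkpoint $k$. By Lemma 8, the new call of Screen$(k)$ returns at least $12d_k$ optimal arms, except with probability $2e^{-4d_k}$. The threshold of Hold is at most $\mu^*-\sigma_k$. By Lemma 4(b), all these arms fall below it with probability at most $e^{-12d_k}$. The three failure probabilities sum to at most $3e^{-3d_k}$. $\square$

**Claim 5.** *For $1\le h\le K-2$, class $h$ contributes $O(d_h2^h/p)$ to $R_T(\nu)$.*

*Proof.* Let $k=(h+2)^+$. We count the samples of class-$h$ arms in the first $T$ rounds.

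On $E_k^c$ there are at most $T$ of them. By Claim 4, $d_k>d_{h+2}/2$ and $e^{3/2}>4$,
$$T\,\mathbb P(E_k^c)\le\frac{4^K}p\cdot3\cdot4^{-d_{h+2}}=O(4^h/p).$$

On $E_k$, level $h+2$ is accurate, so $A_h$ holds. Moreover, Line 2 visits only checkpoints $k'\ge k$, and Line 3 is never reached.

Each checkpoint $k'\le h+1$ is therefore used only in Line 1, where Screen$(k')$ takes $O(d_{k'}4^{k'}/p)$ samples. Since $d_{k'}\le d_h(1+|h-k'|)$, these amounts sum to $O(d_h4^h/p)$.

Each checkpoint $k'\ge h+2$ is used at most twice. The corresponding numbers $d_{k'}$ are distinct powers of two, all smaller than $d_h$. By Lemma 9, these checkpoints contribute in expectation
$$O\Big(\frac{4^h}p\sum_{k'}\sqrt{d_{k'}d_h}\Big)=O(d_h4^h/p).$$
Each sample of a class-$h$ arm has regret at most $2^{1-h}$, which proves the claim. $\square$

Let $H:=\lfloor\log_2(2/\Delta)\rfloor$, with $H=\infty$ if $\Delta=0$. Almost surely, no arm belongs to a class $h>H$.

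**Case 1: $H\le K-2$.** By Claim 5,
$$R_T(\nu)=O\Big(\sum_{h\le H}d_h2^h/p\Big)=O(d_H2^H/p).$$
We have $1/\Delta<2^H\le2/\Delta$, so $16\le4^{K-H}\le4p\Delta^2T$. It follows that $\tilde\Delta=\Delta$ and $d_H\le2+\log_4(p\Delta^2T)$. Thus
$$R_T(\nu)=O\Big(\frac{\log(ep\tilde\Delta^2T)}{p\tilde\Delta}\Big).\tag{4}$$

**Case 2: $H\ge K-1$.** By Claim 5, the classes $h\le K-2$ contribute $O(2^K/p)$. All other arms have gap at most $2^{2-K}$, so they contribute at most $2^{2-K}T$. Both amounts are $O(\sqrt{T/p})$. In this case $\Delta\le2^{2-K}\le4(pT)^{-1/2}$, so $\sqrt{T/p}\le4/(p\tilde\Delta)$. Since $\log(ep\tilde\Delta^2T)\ge1$, (4) holds again.

Combining (4) with the trivial bound $R_T(\nu)\le T$ gives $R_T(\nu)=O(r(T,p,\Delta))$. $\square$
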